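# Empirical Likelihood for Random Forests with Few Trees: A Sharp Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Matsushita and Otsu (2025) obtained a chi-squared limit for a modified empirical likelihood (EL) statistic of a subsampled ensemble when the number of trees is at least of the order of the sample size $n$. We determine how many trees are needed. For a corrected EL statistic, we find the limit law for every diverging number of trees, together with a necessary and sufficient condition for that law to be chi-squared. For honest random forests the requirement falls from $n$ to $\sqrt n$, up to logarithmic factors. Where the condition fails, no confidence set computed from the data, the subsamples and the tree predictions can be both valid and as short as the oracle interval for all learners. An inflated EL interval remains valid there and attains the best possible order of length. The results require only $2+\epsilon$ moments.

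## 1. Introduction

A random forest (Breiman, 2001) averages $N$ trees, each fitted to a random subsample of size $s$ from $n$ observations. Its cost is proportional to $N$. For prediction, a number of trees close to $n/s$ often suffices. Existing guarantees for jackknife confidence intervals ask for at least order $n$ trees, far more than one grows on a large data set.

Let $r_n\in[0,1]$ be the fraction of the variance of one tree that is explained by its Hájek projection. Chiang et al. (2025) build an empirical likelihood (EL; Owen, 1988) from jackknife pseudo-values that reuse the fitted trees. Their main theorem gives a chi-squared limit for a modified version of it when $n/(Nr_n)$ has a finite limit. It leaves open what happens for smaller forests.

This paper answers that question. We refine their correction and show that the resulting statistic is asymptotically chi-squared **if and only if**

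$$
\frac{Nr_n}{\sqrt n}+\frac{\sqrt n}{s}+\frac{n}{sN}\longrightarrow\infty. \tag{1}
$$

Thus $N\gg\sqrt n/r_n$ always suffices, and any $N\to\infty$ suffices when $s\ll\sqrt n$. Very small forests are also covered, because their error is almost entirely Monte Carlo error. The chi-squared limit fails in the window

$$
s\gtrsim\sqrt n,\qquad n/s\lesssim N\lesssim \sqrt n/r_n,
$$

and we identify the law that replaces it.

The window is not a defect of EL. We prove a lower bound on the length of every valid confidence set that treats the learner as a black box, and this bound rules out the oracle length in the same window. A simple inflation of the EL interval is valid for every diverging $N$ and matches the order of the bound. The window can also be closed by growing $o(N)$ further trees on suitably chosen subsamples.

Finally, we apply the theory to the honest forests of Wager and Athey (2018), under their original conditions and over their whole range of subsample sizes.

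### 1.1 Literature

Mentch and Hooker (2016), Wager and Athey (2018) and Peng, Coleman and Mentch (2022) prove central limit theorems for subsampled ensembles. For finite ensembles with bounded tree variance, Peng, Mentch and Stefanski (2021) and Juergens (2025) prove consistency of the infinitesimal and ordinary jackknife under conditions that require $N\gg n/r_n$. The closest result to ours is that of Chiang et al. (2025), which reaches $N\asymp n/r_n$. We use their pseudo-values and their way of rescaling them, which build on Jing, Yuan and Zhou (2009) and Matsushita and Otsu (2021).

RoyChowdhury and Lam (2026) recently obtained valid intervals from a cheap bootstrap with $N$ slightly larger than $n/s$. Their method refits the ensemble, and their guarantee is for $s=o(n^{1/4})$. In that range, (1) holds for every $N\to\infty$ without refitting.

Subtracting the Monte Carlo bias from a jackknife variance is due to Wager, Hastie and Efron (2014), who recommend order $n$ trees. Zhou, Mentch and Hooker (2021) and Ghosal, Zhou and Hooker (2022) discuss related corrections, including one used in software that is very close to ours. Our contribution is the distribution theory, the exact threshold and the lower bound.

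Several ideas come from neighbouring problems. Square-root sample sizes are known to be the threshold for estimating explained variance in a high-dimensional linear model (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Here the inclusion indicators play the role of regressors, with a nonlinear response. Our limit theorem uses the martingale method of Hall (1984) for degenerate $U$-statistics. The lower bound compares two priors, in the spirit of Low (1997). Estimating a variance from runs on smaller groups of observations is due to Sexton and Laake (2009), Athey, Tibshirani and Wager (2019) and Lam and Qian (2022); Proposition 1 adapts that device.

**Notation.** Limits are as $n\to\infty$. For nonnegative sequences, $A_n\lesssim B_n$ means $A_n=O(B_n)$, $A_n\ll B_n$ means $A_n=o(B_n)$, and $A_n\asymp B_n$ means that each is of the order of the other. We write $\Pi_{[a,b]}$ for projection onto $[a,b]$ and $|\mathcal C|$ for the Lebesgue measure of $\mathcal C\subset\mathbb R$. The variables $\xi,\eta$ are independent standard normals, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$ for $\alpha\in(0,1)$.

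## 2. Empirical likelihood for ensembles

Let $Z_1,\dots,Z_n$ be i.i.d. A learner is a real function $h_n(z_1,\dots,z_s,\omega)$ whose distribution over the auxiliary randomness $\omega$ does not depend on the order of $z_1,\dots,z_s$. We call a fitted learner a tree, whatever its form.

Draw subsets $\iota_1,\dots,\iota_N$ of $\{1,\dots,n\}$ of size $s$, independently and uniformly. Draw also independent copies $\omega_1,\dots,\omega_N$ of $\omega$. Put

$$
h_b=h_n(Z_{\iota_b},\omega_b),\qquad \hat\theta_n=\frac1N\sum_{b=1}^N h_b,\qquad \hat\zeta_n=\frac1N\sum_{b=1}^N(h_b-\hat\theta_n)^2 .
$$

Chiang et al. (2025) instead select subsamples by Bernoulli sampling, with expected count $N$. Section A.9 shows that all our results other than the lower bound also hold for that scheme when $s\to\infty$.

The target is $\theta_n=\mathbb E[h_1]$. Let $g_n(z)=\mathbb E[h_n(z,Z_2,\dots,Z_s,\omega)]-\theta_n$, $\zeta_{n,1}=\mathbb E[g_n(Z_1)^2]$ and $\zeta_{n,s}=\mathbb V(h_1)>0$. Define

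$$
\pi_n=\frac sn,\qquad r_n=\frac{s\zeta_{n,1}}{\zeta_{n,s}},\qquad v_n=\pi_nr_n+\frac1N,\qquad \tau_n^2=\zeta_{n,s}v_n .
$$

Here $\tau_n^2=s^2\zeta_{n,1}/n+\zeta_{n,s}/N$ is the asymptotic variance of $\hat\theta_n$. Write $\xi_n=(\hat\theta_n-\theta_n)/\tau_n$.

The pseudo-values are

$$
V_n^{(i)}(\theta)=\hat\theta_n-\theta+\frac{n(n-1)}{(n-s)N}\sum_{b=1}^N\big(\mathbb I\{i\in\iota_b\}-\pi_n\big)(h_b-\hat\theta_n).
$$

These are the pseudo-values of Chiang et al. (2025), with the trees centred at $\hat\theta_n$. Their analysis centres the trees at the unknown $\theta_n$.

Let $\hat{\mathcal V}_1=n^{-1}\sum_iV_n^{(i)}(\hat\theta_n)^2$. For any $\sigma^2>0$, possibly random, define

$$
\ell(\theta;\sigma^2)=2\sup_{\lambda}\sum_{i=1}^n\log\Bigg\{1+\lambda\Bigg(V_n^{(i)}(\hat\theta_n)+\sqrt{\frac{\hat{\mathcal V}_1}{n\sigma^2}}\,(\hat\theta_n-\theta)\Bigg)\Bigg\}.
$$

The supremum is over those $\lambda$ for which all the logarithms are defined. With $\hat{\mathcal V}_2=n(s-1)\hat\zeta_n/N$, their EL and modified EL statistics are

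$$
\ell(\theta)=\ell\big(\theta;\hat{\mathcal V}_1/n\big),\qquad \tilde\ell(\theta)=\ell\big(\theta;(\hat{\mathcal V}_1-\hat{\mathcal V}_2)/n\big).
$$

Their definition prints $\hat{\mathcal V}_1+\hat{\mathcal V}_2$. We follow their proof, which uses the difference.

**Assumption 1.**

1. $N\to\infty$, $\pi_n\to0$, and $\mathbb E|h_1-\theta_n|^q\lesssim\zeta_{n,s}^{q/2}$ for some fixed $q>2$.
2. $\pi_n^2=o(v_n)$.
3. With $\psi_i=s\,g_n(Z_i)/(\sqrt n\,\tau_n)$, we have $\mathbb E[\psi_1^2\,\mathbb I\{\psi_1^2>\epsilon n\}]\to0$ for every $\epsilon>0$.

Given part 1, parts 2 and 3 both follow from $\pi_n^{2-2/q}=o(v_n)$; see Lemma 1. For a uniformly bounded learner with variance bounded away from zero, the whole assumption holds whenever $1\ll N\ll(n/s)^2$, with no condition on $r_n$.

Chiang et al. (2025) assume six bounded moments, a variance bounded below, and $\pi_n=o(r_n)$. These imply our moment bound and part 2. We do not need their bounds on the maximum of $h_n$ over all subsamples or on its conditional second moment.

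Part 3 is the Lindeberg condition. They do not list it, but in their regime the Lindeberg–Feller theorem makes it equivalent to the normal limit of $\hat\theta_n$ on which their proof relies. It cannot be omitted. Take $s=\lfloor\sqrt n\rfloor$, $N=n^2$ and $h_n=\omega+\sum_{i\le s}g_n(z_i)$. Let $\omega$ be a random sign, and let $g_n(Z_1)$ equal $\pm\log n$ with probability $1/(2n\log n)$ each and zero otherwise. Their listed conditions hold, yet all $g_n(Z_i)$ vanish with probability tending to one, so $\xi_n\overset p\to0$.

The difficult part of $\tau_n^2$ to estimate is $r_n$. Removing from $\hat{\mathcal V}_1$ exactly those terms that pair a tree with itself gives

$$
\hat r_n=\frac{\hat{\mathcal V}_1}{s\hat\zeta_n}-\frac{(n-1)^2}{(n-s)N}. \tag{2}
$$

Set $\delta_n=s/(\sqrt n\,Nv_n)$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) We have $\xi_n\overset d\to\xi$, $\hat\zeta_n/\zeta_{n,s}\overset p\to1$, and*

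$$
\hat r_n-r_n=O_p(\sqrt n/N)+o_p(v_n/\pi_n).
$$

*(ii) If $\liminf\delta_n>0$, then*

$$
\Big(\xi_n,\ \frac{N}{\sqrt{2n}}(\hat r_n-r_n)\Big)\overset d\to(\xi,\eta).
$$

The proof is in Section A.2.

The scale $\sqrt{2n}/N$ depends on neither the learner nor $s$. The theorem also locates the exact thresholds of the two existing statistics for the subsample sizes relevant to honest forests.

**Corollary 1.** *Let Assumption 1 hold and let $s\gg\sqrt n$. Then*

$$
\ell(\theta_n)=\frac{v_n\,\xi_n^2}{\pi_nr_n+s/N}+o_p(1),\qquad 
\tilde\ell(\theta_n)=\frac{v_n\,\xi_n^2}{v_n+s^2/(nN)}+o_p(1).
$$

*Hence $\ell(\theta_n)\overset d\to\chi_1^2$ if and only if $Nr_n/n\to\infty$, and $\tilde\ell(\theta_n)\overset d\to\chi_1^2$ if and only if $Nr_n/s\to\infty$.*

The proof is in Section A.3.

## 3. Few-tree asymptotics and corrected empirical likelihood

By Corollary 1, the modified EL leaves a bias of order $s^2/(nN)$ in its estimate of $v_n$. The estimator (2) removes this bias. We also use the fact that $r_n\in[0,1]$.

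> **Algorithm 1 (corrected EL).**
>
> 1. From the fitted ensemble compute $\hat\theta_n$, $\hat\zeta_n$, the pseudo-values and $\hat{\mathcal V}_1$.
> 2. Compute $\hat r_n$ from (2), and set $\hat\tau_n^2=\hat\zeta_n\{\pi_n\Pi_{[0,1]}(\hat r_n)+1/N\}$.
> 3. Return $\ell^*(\theta)=\ell(\theta;\hat\tau_n^2)$.

The first two steps take $O(Ns+n)$ operations and fit no new trees. To describe the limit, define

$$
\underline w_n=\frac1{Nv_n},\qquad \overline w_n=\frac{\pi_n+1/N}{v_n},\qquad m_n=\min\Big\{1,\frac{\sqrt n}N\Big\},\qquad \Delta_n=\frac{\pi_nm_n}{v_n}.
$$

Then $\underline w_n\le1\le\overline w_n$ and $\Delta_n=\min\{\overline w_n-\underline w_n,\delta_n\}$. Moreover,

$$
\Delta_n^{-1}=\Big(r_n+\frac n{sN}\Big)\max\Big\{1,\frac N{\sqrt n}\Big\}.
$$

Since $r_n\le1$, condition (1) is equivalent to $\Delta_n\to0$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $(\underline w_n,\overline w_n,\delta_n)\to(\underline w,\overline w,\delta)$ in $[0,\infty]^3$, then, as random elements of $[0,\infty]$,*

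$$
\ell^*(\theta_n)\overset d\to\frac{\xi^2}{W},\qquad W=\Pi_{[\underline w,\overline w]}\big(1+\sqrt2\,\delta\eta\big).
$$

*When $\delta=\infty$, $W$ equals $\overline w$ if $\eta>0$ and $\underline w$ otherwise.*

*(ii) We have $\ell^*(\theta_n)\overset d\to\chi_1^2$ if and only if (1) holds.*

The proof is in Section A.4.

Every subsequence has a further subsequence to which part (i) applies. Part (ii) is a statement about each individual sequence of learners, not only the worst one. For $s\gg\sqrt n$ and $N\gtrsim n/s$, the three statistics compare as follows.

| Statistic | Chi-squared limit holds exactly when |
|---|---|
| EL, $\ell$ | $Nr_n\gg n$ |
| Modified EL, $\tilde\ell$ | $Nr_n\gg s$ |
| Corrected EL, $\ell^*$ | $Nr_n\gg\sqrt n$ |

Failure of (1) can be serious. If $r_n\to r>0$ and $n/s\ll N\ll\sqrt n$, then $W=0$ with probability $1/2$, so chi-squared calibration gives limiting coverage below $1/2$. Since $r_n$ is unknown, we want an interval that is valid whether or not (1) holds.

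Let $H(w)=\mathbb P(\xi^2\le z_\alpha^2w)$, and fix $K\ge1$ such that

$$
K\{H(2)-H(1)\}\ge2\,\mathbb E(\sqrt2\eta-K)_+ . \tag{3}
$$

Every sufficiently large $K$ qualifies, and $K=3$ works for $\alpha=0.1$, $0.05$ and $0.01$. Define

$$
\bar{\mathcal C}_n=\big\{\theta:\ \ell\big(\theta;\ \hat\tau_n^2+K\pi_nm_n\hat\zeta_n\big)\le z_\alpha^2\big\}.
$$

**Theorem 3.** *Under Assumption 1,*

$$
\liminf\mathbb P(\theta_n\in\bar{\mathcal C}_n)\ge1-\alpha,\qquad |\bar{\mathcal C}_n|=O_p\big(\tau_n\sqrt{1+\Delta_n}\big).
$$

*If (1) holds, the coverage tends to $1-\alpha$ and $|\bar{\mathcal C}_n|/(2z_\alpha\tau_n)\overset p\to1$.*

The proof is in Section A.5.

The oracle interval $\hat\theta_n\pm z_\alpha\tau_n$ has length $2z_\alpha\tau_n$. We next show that the extra factor $\sqrt{1+\Delta_n}$ is unavoidable. Call a confidence set *black-box* if it is a measurable, possibly randomized, function of $(Z_i)_{i\le n}$ and $(\iota_b,h_b)_{b\le N}$. All the regions above are of this kind, as are jackknife and infinitesimal jackknife intervals computed from the fitted trees.

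**Theorem 4.** *Fix sequences $s$, $N$ and $r_n\in[0,1/2]$ such that $N\to\infty$, $\pi_n\to0$, $\pi_n^2=o(v_n)$ and $\liminf\Delta_n>0$. Let $Z_i\sim\mathrm{Unif}[0,1]$. Suppose that a black-box set $\mathcal C_n$ satisfies $\liminf\mathbb P(\theta_n\in\mathcal C_n)\ge1-\alpha$ for every sequence of learners that obeys Assumption 1 and has $|\theta_n|\le1$.*

*Then there is such a sequence of learners, with the prescribed $r_n$, for which*

$$
\mathbb E\min\Big\{\frac{|\mathcal C_n|}{2z_\alpha\tau_n},\ C_\alpha\sqrt{1+\Delta_n}\Big\}\ \ge\ 1+c_\alpha\min\{\Delta_n^2,\Delta_n^{1/2}\}
$$

*for all large $n$. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.*

The proof is in Section A.6.

Because the length is truncated, the bound is not driven by rare events. It excludes $|\mathcal C_n|\le\{1+o_p(1)\}2z_\alpha\tau_n$, and it excludes $|\mathcal C_n|=o_p(\tau_n\sqrt{1+\Delta_n})$. Thus, for $r_n\le1/2$, Theorem 3 attains the oracle length exactly when a black-box method can do so for all learners, and it attains the optimal order otherwise.

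Theorem 4 does not cover methods that use the internal structure of a particular learner or that choose their own subsamples. A small amount of the latter removes the restriction on $N$. Choose integers $G=G_n$ with

$$
G\to\infty,\qquad G\le\sqrt N,\qquad G\pi_n^2=o(v_n). \tag{4}
$$

Under Assumption 1, every $G$ that diverges slowly enough satisfies (4). Fix $G$ disjoint blocks of $n'=\lfloor n/G\rfloor$ observations. In block $j$, grow $N'=2+\lfloor N/(G\log G)\rfloor$ new trees $h_{j1},\dots,h_{jN'}$ on independent uniform subsamples of size $s$. Set

$$
\hat r_n^{\rm blk}=\frac{n'}{s\hat\zeta_n}\cdot\frac1{GN'(N'-1)}\sum_{j=1}^G\sum_{b\ne c}(h_{jb}-\hat\theta_n)(h_{jc}-\hat\theta_n).
$$

**Proposition 1.** *Let Assumption 1 and (4) hold. Algorithm 1, with $\hat r_n^{\rm blk}$ in place of $\hat r_n$, gives a statistic that converges in distribution to $\chi_1^2$ at $\theta_n$. It uses $GN'=o(N)$ new trees.*

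The proof is in Section A.7.

## 4. Application to honest random forests

Let $Z_i=(X_i,Y_i)$ and $\mu(x)=\mathbb E[Y\mid X=x]$, and fix $x_0\in[0,1]^d$. We use the conditions of Wager and Athey (2018, Theorem 1).

**Assumption 2.** The features are uniform on $[0,1]^d$. The functions $\mu$ and $\mathbb E[Y^2\mid X=\cdot\,]$ are Lipschitz, and $\mathbb V(Y\mid X=x)>0$ for all $x$. For some $q>2$, $\sup_x\mathbb E[|Y-\mu(x)|^q\mid X=x]<\infty$. The learner is the prediction at $x_0$ of a symmetric tree with the following properties.

1. *Honesty.* The responses averaged in the leaves are not used to place splits. The estimation sample is either the whole subsample or a randomly chosen half.
2. *Random splits.* At every step, each feature is chosen with probability at least $p/d$, for a fixed $p\in(0,1]$.
3. *Regularity.* Each child receives at least a fraction $\alpha_0\in(0,0.2]$ of its parent's estimation sample. Each leaf contains between $k$ and $2k-1$ estimation points, for a fixed $k$.

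Finally, $s\asymp n^\beta$, where

$$
\frac1{1+\varrho}<\beta<1,\qquad \varrho=\frac pd\cdot\frac{\log\{1/(1-\alpha_0)\}}{\log(1/\alpha_0)}.
$$

**Theorem 5 (corrected EL for honest forests).** *Let Assumption 2 hold and let $N\to\infty$.*

*(i) We have $\ell^*(\mu(x_0))\overset d\to\chi_1^2$ if and only if $Nr_n/\sqrt n+n^{1-\beta}/N\to\infty$. In particular, the limit holds if $N\gg\sqrt n(\log n)^d$ or $N\ll n^{1-\beta}$. It fails if $n^{1-\beta}\lesssim N\lesssim\sqrt n$.*

*(ii) With no further condition on $N$, $\liminf\mathbb P\{\mu(x_0)\in\bar{\mathcal C}_n\}\ge1-\alpha$.*

*(iii) With no further condition on $N$, the statistic of Proposition 1 with $G=\lfloor\min\{\sqrt N,\log n\}\rfloor$ converges in distribution to $\chi_1^2$ at $\mu(x_0)$.*

The proof is in Section A.8.

The corresponding theorem of Chiang et al. (2025) requires $N\gtrsim n/r_n$, a moment of $Y$ of order $q>6$, and $\beta<1-2/q$. Part (i) reduces the number of trees by a factor of almost $\sqrt n$ and removes their upper restriction on $\beta$.

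## Appendix A. Proofs of the main results

### A.1 Subsample overlaps and Hoeffding's decomposition

The statistics are equivariant under changes of location and scale. Except in Sections A.6 and A.8, we therefore take $\theta_n=0$ and $\zeta_{n,s}=1$. We drop most subscripts $n$, so that $\tau^2=v=\pi r+1/N\to0$.

Write $\mathbb E_*$ and $\mathbb V_*$ for mean and covariance given the data. Let $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ be the Euclidean, maximum, Frobenius and operator norms.

Put $x_b=(\mathbb I\{i\in\iota_b\}-\pi)_{i\le n}$, $P=I-\mathbf 1\mathbf 1^\top/n$ and $\nu=s/\sqrt n$. Then

$$
\mathbb Ex_b=0,\qquad \langle x_b,\mathbf 1\rangle=0,\qquad \|x_b\|^2=s(1-\pi),\qquad \mathbb E[x_bx_b^\top]=\gamma P,
$$

where $\gamma=s(1-\pi)/(n-1)$. We have $\gamma\le\pi$ and $\|\gamma P\|_F\le\nu$, and in both inequalities the ratio of the two sides tends to one.

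The overlap $L=|\iota_1\cap\iota_2|$ is hypergeometric with mean $s\pi=\nu^2$, and $\kappa:=\langle x_1,x_2\rangle=L-\nu^2$. Expectations of convex functions of $L$ are bounded by those of a $\mathrm{Binomial}(s,\pi)$ variable (Hoeffding, 1963, Theorem 4). Rosenthal's inequality therefore gives, for each fixed $t\ge2$,

$$
(\mathbb E|\kappa|^t)^{1/t}\le C_t(1+\nu). \tag{5}
$$

For $1\le j\le s$, we also have

$$
\mathbb E\binom Lj=\binom sj^2\Big/\binom nj\le\pi^j\binom sj,\qquad 
\mathbb E\Big[\kappa\binom Lj\Big]=\frac{j(n-s)^2}{n(n-j)}\,\mathbb E\binom Lj\le j\pi^j\binom sj. \tag{6}
$$

The second identity follows from the first and $L\binom Lj=(j+1)\binom L{j+1}+j\binom Lj$.

By a *kernel* we mean a function $f(z_1,\dots,z_s,\omega)$ with the same symmetry as $h$. Write $f_b=f(Z_{\iota_b},\omega_b)$. If $f$ is square integrable, let $\sigma_j^2$ be the variance of the $j$-th canonical component of its average over $\omega$. Orthogonality of these components (Hoeffding, 1948) gives $\sum_j\binom sj\sigma_j^2\le\mathbb V(f_1)$ and

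$$
\operatorname{Cov}(f_1,f_2\mid\iota_1,\iota_2)=\sum_{j\ge1}\binom Lj\sigma_j^2\le\frac Ls\,\mathbb V(f_1). \tag{7}
$$

Define

$$
U=\mathbb E_*h_1,\qquad D_*=\mathbb E_*[h_1x_1],\qquad w_b=h_bx_b-D_*,\qquad T=\frac1{N^2}\sum_{b\ne c}\langle w_b,w_c\rangle,
$$

$$
D=\frac1N\sum_b(h_b-\hat\theta)x_b,\qquad Q=\frac1{N^2}\sum_{b\ne c}\langle x_b,x_c\rangle(h_b-\hat\theta)(h_c-\hat\theta).
$$

Write $\bar w$ and $\bar x$ for the averages of $w_b$ and $x_b$. Expanding $\|D\|^2$ and using (2) gives

$$
\frac{\hat{\mathcal V}_1}n=\frac{(n-1)^2}{(n-s)^2}\|D\|^2,\qquad 
\|D\|^2=\frac{s(1-\pi)}N\hat\zeta+Q,\qquad 
\pi\hat\zeta\hat r=\frac{(n-1)^2}{(n-s)^2}Q. \tag{8}
$$

Finally, suppose that $(u_b,u_b')$ are conditionally i.i.d. pairs of centred vectors. Then

$$
\mathbb E_*\Big(\sum_{b\ne c}\langle u_b,u_c'\rangle\Big)^2\le2N^2\,\mathbb E_*\langle u_1,u_2'\rangle^2\le2N^2\|\mathbb V_*u_1\|_F\|\mathbb V_*u_1'\|_F, \tag{9}
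$$

because terms with different unordered pairs $\{b,c\}$ are conditionally uncorrelated.

### A.2 Proof of Theorem 1

Lemma 4 gives $\xi_n\overset d\to\xi$, and hence $\hat\theta=o_p(1)$. Lemma 2, applied to $h^2$, then gives $\hat\zeta\overset p\to1$.

Let $\rho=\tau^2+\nu/N$, so that $(1+\nu)/N\le\rho$. Let $\Sigma=\mathbb V_*w_1$. By Lemmas 2 and 3,

$$
\|\Sigma\|_F\le\nu+o_p(1+\nu),\qquad \|\Sigma\|_{\rm op}=o_p(1+\nu),\qquad \|D_*\|^2=\pi r+o_p(\tau^2).
$$

In particular, (9) gives $T=O_p(\nu/N)+o_p(1/N)$.

Write $Q=Q_0-2\hat\theta Q_1+\hat\theta^2Q_2$, where

$$
\begin{aligned}
Q_0&=(1-N^{-1})\big(\|D_*\|^2+2\langle D_*,\bar w\rangle\big)+T,\\
Q_1&=(1-N^{-1})\langle D_*,\bar x\rangle+N^{-2}\sum_{b\ne c}\langle w_b,x_c\rangle,\\
Q_2&=N^{-2}\sum_{b\ne c}\langle x_b,x_c\rangle .
\end{aligned}
$$

The linear terms satisfy

$$
\mathbb E_*\langle D_*,\bar w\rangle^2\le\frac{\|D_*\|^2\|\Sigma\|_{\rm op}}N=o_p(\rho^2),\qquad 
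\mathbb E_*\langle D_*,\bar x\rangle^2\le\frac{\gamma\|D_*\|^2}N=o_p(\rho^2).
$$

By (9), the double sums in $Q_1$ and $Q_2$, with their factors $N^{-2}$, are $O_p(\rho)$. Since $\hat\theta=o_p(1)$, we obtain

$$
Q=\pi r+T+o_p(\rho),\qquad \pi(\hat r-r)=T+o_p(\rho). \tag{10}
$$

The second statement uses (8) and $Q=O_p(\rho)$. Since $\nu/\pi=\sqrt n$, part (i) follows.

If $\liminf\delta_n>0$, then $\rho=O(\nu/N)$. Also $\liminf\nu>0$, because $\delta_n\le\nu$. Thus (10) gives

$$
\frac N{\sqrt{2n}}(\hat r-r)=\frac{NT}{\sqrt2\,\nu}+o_p(1).
$$

Part (ii) now follows from Lemma 4. $\square$

### A.3 Proof of Corollary 1

We have $\nu=o(s)$ and $\tau^2\le\pi r+s/N$. Hence (8) and (10) give, under Assumption 1 alone,

$$
\|D\|^2=(\pi r+s/N)\{1+o_p(1)\}. \tag{11}
$$

The same expansion holds for $\hat{\mathcal V}_1/n$. Next, (2) gives the identity

$$
\frac{\hat{\mathcal V}_1-\hat{\mathcal V}_2}{n}=\hat\zeta\Big\{\pi\hat r+\frac1N+\frac{s(s-2+1/n)}{(n-s)N}\Big\}.
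$$

When $\nu\to\infty$, Theorem 1(i) shows that this equals $(v+\nu^2/N)\{1+o_p(1)\}$. Lemma 6 yields both stated expansions.

The deterministic multipliers of $\xi_n^2$ lie in $[0,1]$, so a chi-squared limit holds exactly when the multiplier tends to one. Since $Nv=Nsr/n+1$, this is equivalent to $Nr/n\to\infty$ for the first statistic and to $Nr/s\to\infty$ for the second. $\square$

### A.4 Proof of Theorem 2

We have $\hat\tau^2/\tau^2=\hat\zeta W_n$, where

$$
W_n=\Pi_{[\underline w_n,\overline w_n]}\Big(1+\frac{\pi(\hat r-r)}v\Big).
$$

The interval contains $1$. Thus $|W_n-1|$ is bounded both by $\overline w_n-\underline w_n$ and by $\pi|\hat r-r|/v$. Theorem 1(i) gives

$$
W_n-1=O_p(\Delta_n)+o_p(1). \tag{12}
$$

If $\delta=0$, then $W_n\overset p\to1$. If $\delta>0$, write

$$
\frac{\pi(\hat r-r)}v=\sqrt2\,\delta_n\cdot\frac{N(\hat r-r)}{\sqrt{2n}}
$$

and apply Theorem 1(ii). In either case $(\xi_n,W_n)\overset d\to(\xi,W)$; for $\delta=\infty$ we use $\mathbb P(\eta=0)=0$. Since $\mathbb P(\xi=0)=0$, Lemma 6 and the continuous mapping theorem prove (i).

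If $\Delta_n\to0$, then (12) and Lemma 6 give the chi-squared limit.

Otherwise, take a subsequence on which (i) applies and $\Delta_n$ has a positive limit. Then $\delta>0$ and $\underline w<\overline w$, so $\mathbb P(W\ne1)\ge1/2$. Suppose that $\xi^2/W$ had the law of $\xi^2$. That law has no atom at $0$ or $\infty$, so $0<W<\infty$ almost surely. By independence,

$$
\mathbb Ee^{it\log\xi^2}\;\mathbb Ee^{-it\log W}=\mathbb Ee^{it\log\xi^2}\qquad\text{for all }t.
$$

The characteristic function of $\log W$ would equal one near zero. This forces $W=1$ almost surely, a contradiction. $\square$

### A.5 Proof of Theorem 3

By Lemma 6, with probability tending to one $\bar{\mathcal C}_n$ is an interval with endpoints

$$
\hat\theta\pm z_\alpha\tau\sqrt{W_n+K\Delta_n}\,\{1+o_p(1)\}.
$$

Together with (12), this proves the length bound and the assertions under (1).

For coverage, pass to a subsequence as in Theorem 2(i), and let $\Delta=\min\{\overline w-\underline w,\delta\}$. The coverage converges to $\mathbb EH(W+K\Delta)$. We must show that this is at least $H(1)=1-\alpha$.

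This is clear if $\Delta=0$ or $K\Delta\ge1$. It is also clear if $\Delta=\overline w-\underline w$, since then $W+K\Delta\ge\overline w\ge1$.

It remains to treat $\Delta=\delta\in(0,1/K)$. The function $H$ is increasing and concave, with $H(0)=0$. On $\{\eta\ge0\}$ we have $W\ge1$, so

$$
H(W+K\Delta)\ge H(1)+K\Delta\{H(2)-H(1)\}.
$$

On $\{\eta<0\}$ we have $W\ge1-\sqrt2\Delta|\eta|$. Concavity gives $H(w)\ge H(1)-(1-w)_+$ for $w\ge0$, so

$$
H(W+K\Delta)\ge H(1)-\Delta(\sqrt2|\eta|-K)_+ .
$$

Taking expectations and using (3) completes the proof. $\square$

### A.6 Proof of Theorem 4

Write $z=z_\alpha$. Let $u=u_0\min\{1,\Delta_n\}$, where $u_0\in(0,1/8]$ is chosen in Step 4.

*Step 1: two families of learners.* For $\vartheta\in[0,1]^{n^3}$ define

$$
e_\vartheta(y)=\Phi^{-1}\big(\operatorname{frac}(n^3y+\vartheta_{\lceil n^3y\rceil})\big),
$$

with value zero on the null set where this is undefined. For each $\vartheta$, the variable $e_\vartheta(Z_1)$ is standard normal. Put $a_0=r/(1-\pi r)$ and $a_1=a_0+um$, so that $a_1\le3/4$ for large $n$. For $j=0,1$ and standard normal $\omega$, consider

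$$
h(y_1,\dots,y_s,\omega)=\theta+\sqrt{a_j/s}\sum_{i=1}^se_\vartheta(y_i)+\sqrt{1-a_j+\pi a_j}\;\omega .
$$

Here $\zeta_{n,s}=1+\pi a_j$ and $s\zeta_{n,1}=a_j$. Family 0 has the prescribed ratio $r$, and family 1 has a larger one. Both satisfy Assumption 1, because $h$ and $\psi_1$ are Gaussian and $\mathbb E\psi_1^2\le1$. Their asymptotic variances satisfy

$$
\tau_j^2=\pi a_j+\frac{1+\pi a_j}N\to0,\qquad \frac{\tau_1^2}{\tau_0^2}=1+u\Delta_n\{1+o(1)\}. \tag{13}
$$

*Step 2: two priors that are hard to distinguish.* In family $j$, draw $\vartheta$ uniformly and, independently, $\theta\sim\mathcal N(0,\tau_1-\pi a_j)$. This prior variance is asymptotic to $\tau_1$, so it tends to zero and is much larger than $\tau_1^2$.

Condition on the event that the indices $\lceil n^3Z_i\rceil$ are distinct, which has probability at least $1-1/n$. Call the resulting law $\mathbb P_j$. Under $\mathbb P_j$, the variables $e_\vartheta(Z_i)$ are i.i.d. standard normal and independent of $(Z_i)_{i\le n}$.

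Let $A$ be the $N\times N$ matrix with zero diagonal and $A_{bc}=\langle x_b,x_c\rangle/s$ for $b\ne c$. Its entries above the diagonal are centred and uncorrelated, with variance at most $1/n$. The matrix $A+(1-\pi)I$ is a Gram matrix, so

$$
\Gamma_j:=I+a_jA\succeq I/4 .
$$

Given $\theta$, the data and the subsamples, the vector $(h_b)_{b\le N}$ is $\mathcal N(\theta\mathbf 1,\Gamma_j+\pi a_j\mathbf 1\mathbf 1^\top)$. After integrating out $\theta$, it is $\mathcal N(0,\Omega_j)$, where $\Omega_j=\Gamma_j+\tau_1\mathbf 1\mathbf 1^\top$. In particular $\Omega_1-\Omega_0=umA$.

Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of the observed variables under $\mathbb P_1$ from their law under $\mathbb P_0$. Bounding it by the symmetrized divergence gives

$$
\mathrm{KL}\le\frac{u^2m^2}2\,\mathbb E\operatorname{tr}(\Omega_0^{-1}A\Omega_1^{-1}A)\le8u^2m^2\,\mathbb E\|A\|_F^2\le8u^2m^2\frac{N^2}n\le8u^2. \tag{14}
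$$

*Step 3: coverage under $\mathbb P_1$.* Validity along every sequence implies validity uniformly over $|\theta|\le1$ and $\vartheta$. Hence $\mathbb P_1(\theta\in\mathcal C_n)\ge1-\alpha-o(1)$.

Under $\mathbb P_1$ the posterior of $\theta$ is normal. By the Sherman–Morrison formula, its precision is

$$
(\tau_1-\pi a_1)^{-1}+\big\{\pi a_1+(\mathbf 1^\top\Gamma_1^{-1}\mathbf 1)^{-1}\big\}^{-1}.
$$

We have $\Gamma_1^{-1}=I-a_1A+a_1^2A\Gamma_1^{-1}A$. Also $\mathbb E(\mathbf 1^\top A\mathbf 1)^2\le2N^2/n$ and $\mathbb E\|A\mathbf 1\|^2\le N^2/n$. Therefore

$$
N^{-1}\mathbf 1^\top\Gamma_1^{-1}\mathbf 1=1+O_p\big(n^{-1/2}+a_1^2N/n\big).
$$

Since $r\le m/\Delta_n$, we have $a_1=O(m)$, and so $a_1^2N/n=O(n^{-1/2})$. The posterior variance is thus $\tau_1^2\{1+o_p(1)\}$.

Among sets of a given Lebesgue measure, a centred interval has the largest normal probability. Put $F(x)=2\Phi(x)-1$ and $X=|\mathcal C_n|/(2\tau_1)$. Since $\sup_{x\ge0}|F(tx)-F(x)|\to0$ as $t\to1$, we conclude that

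$$
\mathbb E_1F(X)\ge F(z)-o(1). \tag{15}
$$

*Step 4: transfer to $\mathbb P_0$.* Let $J(x)=F(x)-F(z)$ and $M=z+2/F'(z)$. There is $c\in(0,1]$, depending only on $\alpha$, such that

$$
J(x)+cJ(x)^2\le F'(z)\big(\min\{x,M\}-z\big),\qquad 0\le x\le\infty. \tag{16}
$$

For $x\ge M$, this follows from $|J|\le1$. On $[0,M]$, the function $\{F'(z)(x-z)-J(x)\}/J(x)^2$ is positive for $x\ne z$, by strict concavity. It extends continuously to $z$ with value $-F''(z)/\{2F'(z)^2\}>0$. It therefore has a positive minimum, which proves (16).

The Donsker–Varadhan inequality, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives

$$
c\,\mathbb E_1J(X)\le\mathrm{KL}+\log\mathbb E_0e^{cJ(X)}\le\mathrm{KL}+c\,\mathbb E_0[J(X)+cJ(X)^2].
$$

Let $C_1=8/\{czF'(z)\}$. From (14)–(16),

$$
z^{-1}\,\mathbb E_0\min\{X,M\}\ge1-C_1u^2-o(1).
$$

Multiply by $\tau_1/\tau_0$ and use (13). With $C_\alpha=2M/z$,

$$
\mathbb E_0\min\Big\{\frac{|\mathcal C_n|}{2z\tau_0},C_\alpha\sqrt{1+\Delta_n}\Big\}\ge\sqrt{1+u\Delta_n}\,(1-C_1u^2)-o\big(\sqrt{1+\Delta_n}\big). \tag{17}
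$$

Put $\phi_n=\min\{\Delta_n^2,\Delta_n^{1/2}\}$. The inequality $\sqrt{1+y}\ge1+\frac13\min\{y,\sqrt y\}$ gives $\sqrt{1+u\Delta_n}\ge1+u_0\phi_n/3$. Also $u^2\le u_0^2\phi_n$. Choose $u_0=\min\{1/8,1/(12C_1)\}$. Then $C_1u^2\le1/2$, and the main term on the right of (17) is at least

$$
1+\frac{u_0\phi_n}6-C_1u_0^2\phi_n\ge1+\frac{u_0\phi_n}{12}.
$$

The remainder is $o(\phi_n)$, because $\liminf\Delta_n>0$.

The integrand in (17) is at most $C_\alpha\sqrt{1+\Delta_n}$. Removing the conditioning on distinct indices, and restricting the prior to $|\theta|\le1$, therefore changes its expectation by $o(\phi_n)$. Some fixed $(\theta,\vartheta)$ attains at least the resulting prior average. This proves the theorem with $c_\alpha=u_0/24$. $\square$

### A.7 Proof of Proposition 1

First, $GN'\le2G+N/\log G=o(N)$. By (4), $(G\pi)^2=o(G\pi+G/N)$, so $G\pi\to0$. Hence $Gn'/n\to1$, and $\pi':=s/n'$ satisfies $\pi'/(G\pi)\to1$. Put $\varepsilon=G\tau^2$. Then

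$$
\pi'^2=o(\varepsilon),\qquad \hat\theta^2=o_p(\varepsilon),\qquad 1/N'\le\varepsilon\log G.
$$

Let $U_j$ and $\varsigma_j^2$ be the mean and variance of $h_{j1}$ given the data. By (6) and (7), applied within block $j$, $U_j$ differs from $U_j^0=\pi'\sum_{i\in\text{block }j}g(Z_i)$ by a term with second moment at most $\pi'^2$.

Expand $G^{-1}\sum_j(U_j^0)^2$. Its diagonal part is $G\pi r+o_p(\varepsilon)$, by the weak law for $\psi_i^2$ that follows from part 3 of Assumption 1. Its off-diagonal part has second moment at most $2(\pi'r)^2/G=o(\varepsilon^2)$. Therefore

$$
G^{-1}\sum_j(U_j-\hat\theta)^2=G\pi r+o_p(\varepsilon). \tag{18}
$$

Write $e_{jb}=h_{jb}-U_j$. The average of products in the definition of $\hat r^{\rm blk}$ equals the left side of (18) plus

$$
\frac2{GN'}\sum_{j,b}(U_j-\hat\theta)e_{jb}+\frac1{GN'(N'-1)}\sum_j\sum_{b\ne c}e_{jb}e_{jc}.
$$

Since $\mathbb E\varsigma_j^q\le\mathbb E|h_1|^q$, we have $\max_j\varsigma_j^2=O_p(G^{2/q})$ and $\sum_j\varsigma_j^2=O_p(G)$.

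Given the data and the original ensemble, the two displayed terms are centred. Their variances are $O_p(\varepsilon G^{2/q-1}/N')$ and $O_p(G^{2/q-1}/N'^2)$. Both are $o_p(\varepsilon^2)$, because $q>2$.

It follows that $\pi(\hat r^{\rm blk}-r)=o_p(\tau^2)$. Projection onto $[0,1]$ does not increase the error, so the resulting variance estimate is ratio consistent. Theorem 1(i) and Lemma 6 finish the proof. $\square$

### A.8 Proof of Theorem 5

We use two results of Wager and Athey (2018). Under Assumption 2, their Theorem 3 gives the first bound below. Their Theorem 5, with Corollary 6 for double-sample trees, gives the second:

$$
|\theta_n-\mu(x_0)|\lesssim s^{-\varrho/2},\qquad r_n\gtrsim(\log s)^{-d}. \tag{19}
$$

Condition on $\omega$, the features and the responses used for splitting. By honesty, the prediction is then an average of at most $2k-1$ independent responses, each with its conditional law given its feature. Hence

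$$
\zeta_{n,s}\ge\frac{\min_x\mathbb V(Y\mid X=x)}{2k-1}>0,\qquad \mathbb E|h_1|^q\le\sup_x\mathbb E[|Y|^q\mid X=x]<\infty .
$$

The minimum is positive by continuity and compactness. This verifies part 1 of Assumption 1. Since $\pi\asymp n^{\beta-1}$, (19) gives $\pi^{2-2/q}=o(\pi r)$. Lemma 1 then verifies parts 2 and 3.

By (19) again,

$$
\frac{\{\theta_n-\mu(x_0)\}^2}{\tau_n^2}\lesssim n^{1-\beta(1+\varrho)}(\log n)^d\to0.
$$

Replacing $\theta_n$ by $\mu(x_0)$ therefore changes $\xi_n$ by $o(1)$. The proofs of Theorems 2 and 3 and Proposition 1 are unaffected.

Since $\varrho<1$, we have $\beta>1/2$, so the middle term of (1) tends to zero. Part (i) follows from Theorem 2, (19) and $r_n\le1$. Part (ii) is Theorem 3. For part (iii), the stated $G$ satisfies (4), because $G\pi/r\to0$. $\square$

### A.9 Bernoulli sampling

Suppose that $s\to\infty$ and that each subset is selected independently with probability $N/\binom ns$. In the statistics, replace $N$ by the realized count $B$. It suffices to transfer Theorem 1 and Lemma 5, from which the other results in question follow.

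Since $B/N\overset p\to1$, we may condition on a deterministic sequence $B$ with $B/N\to1$. The subsamples are then drawn without replacement from the $\binom ns$ possibilities. Passing to subsequences, we consider two cases.

If $N\le n^3$, the total variation distance from independent sampling is at most $B^2/\binom ns\to0$. Both results transfer directly.

If $N>n^3$, then $s/N\le\pi^2=o(\tau^2)$. Thus $\pi r/\tau^2\to1$ and $\delta_n\to0$. Sampling without replacement does not increase the variance of a sample mean. Hence

$$
\hat\theta-U=o_p(\tau),\qquad \|D-D_*\|=O_p\big(\sqrt{s/N}\big)=o_p(\tau).
$$

For the same reason, the truncation argument in Lemma 2 still gives $\hat\zeta\overset p\to1$. Lemma 3, the Lindeberg theorem and (8) now give Theorem 1(i) and Lemma 5. Theorem 1(ii) is vacuous in this case. $\square$

## Appendix B. Auxiliary lemmas

We keep the normalization of Section A.1. Lemmas 2–6 are under Assumption 1.

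**Lemma 1.** *If part 1 of Assumption 1 holds and $\pi^{2-2/q}=o(v)$, then parts 2 and 3 hold.*

*Proof.* Part 2 is immediate. Consider the linear map that sends $f(Z_1,\dots,Z_s,\omega)$ to the function $(i,y)\mapsto\mathbb E[f\mid Z_i=y]-\mathbb Ef$. Equip the target with counting measure in $i$ and the law of $Z_1$ in $y$.

The map has norm at most $1$ on $L^2$, by orthogonality, and at most $2$ on $L^\infty$. Riesz–Thorin interpolation gives $s\,\mathbb E|g(Z_1)|^q\le2^q\,\mathbb E|h_1|^q$. Therefore

$$
\mathbb E[\psi_1^2\,\mathbb I\{\psi_1^2>\epsilon n\}]\le(\epsilon n)^{1-q/2}\,\mathbb E|\psi_1|^q\lesssim\pi^{q-1}v^{-q/2}\to0.\qquad\square
$$

The next lemma says that weighting by the size of a prediction barely changes the covariance of the inclusion indicators. This is why the scale in Theorem 1(ii) is the same for all learners.

**Lemma 2.** *Let $f=f_n$ be kernels with $\sup_n\mathbb E|f_1|^{1+\epsilon}<\infty$ for some $\epsilon>0$. Then $\mathbb E_*f_1-\mathbb Ef_1$ and $N^{-1}\sum_bf_b-\mathbb Ef_1$ are $o_p(1)$, and*

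$$
\big\|\mathbb E_*[f_1x_1x_1^\top]-(\mathbb Ef_1)\gamma P\big\|_F=o_p(1+\nu).
$$

*If $\sup_n\mathbb E|f_1|^q<\infty$, then also*

$$
\big\|\mathbb V_*(f_1x_1)-(\mathbb Ef_1^2)\gamma P\big\|_F=o_p(1+\nu),\qquad \|\mathbb V_*(f_1x_1)\|_{\rm op}=o_p(1+\nu).
$$

*Proof.* Fix $t\in(1,1+\epsilon)$, with conjugate exponent $t'$. Split $f=f'+f''$, where $f'=f\,\mathbb I\{|f|\le M\}$. Then $\sup_n\mathbb E|f_1''|^t\to0$ as $M\to\infty$.

By (7), the two scalar differences for $f'$ have variance at most $M^2(\pi+1/N)$. For $f''$, their $L^1$ norms are at most $2\mathbb E|f_1''|$. Letting $n\to\infty$ and then $M\to\infty$ proves the scalar claims.

Put $R(f)=\mathbb E_*[(f_1-\mathbb Ef_1)x_1x_1^\top]$. Conditional independence gives

$$
\|R(f)\|_F^2=\mathbb E_*\big[\kappa^2(f_1-\mathbb Ef_1)(f_2-\mathbb Ef_2)\big].
$$

For the bounded part, use (5), (7) and $\mathbb E(L/s)^2\le\pi$:

$$
\mathbb E\|R(f')\|_F^2\le M^2\,\mathbb E[\kappa^2L/s]\le CM^2(1+\nu)^2\sqrt\pi .
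$$

For the tail, apply Hölder's inequality conditionally on the data. Since $f_1''$ and $f_2''$ are conditionally independent,

$$
\|R(f'')\|_F^2\le(\mathbb E|\kappa|^{2t'})^{1/t'}\big(\mathbb E_*|f_1''-\mathbb Ef_1''|^t\big)^{2/t}.
$$

By (5) and Jensen's inequality, $\mathbb E\|R(f'')\|_F\le C(1+\nu)(\mathbb E|f_1''|^t)^{1/t}$. Taking the same two limits proves the first matrix claim.

Finally, apply that claim to $f^2$. The Cauchy–Schwarz inequality gives $\|\mathbb E_*[f_1x_1]\|^2\le\gamma\,\mathbb E_*f_1^2=o_p(1)$, so centring has a negligible effect. The operator norm bound follows from $\|\gamma P\|_{\rm op}\le\pi$. $\square$

**Lemma 3.** *We have*

$$
U/\tau=n^{-1/2}\sum_i\psi_i+o_p(1),\qquad \|D_*\|^2=\pi r+o_p(\tau^2),\qquad \|D_*\|_\infty=o_p(\tau).
$$

*Proof.* Let $h'=h-\sum_{i\le s}g(z_i)$ and $\mathbf g=(g(Z_i))_{i\le n}$. Then

$$
U=\pi\sum_ig(Z_i)+\mathbb E_*h_1',\qquad D_*=\gamma P\mathbf g+\mathbb E_*[h_1'x_1].
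$$

The kernel $h'$ has mean zero and no first-order component. For $\pi\le1/2$, (6) and (7) give

$$
\mathbb E(\mathbb E_*h_1')^2=\mathbb E[h_1'h_2']\le\pi^2,\qquad 
\mathbb E\|\mathbb E_*[h_1'x_1]\|^2=\mathbb E[\kappa h_1'h_2']\le\max_{j\ge2}j\pi^j=2\pi^2 .
$$

Both are $o(\tau^2)$. Moreover, $\mathbb E\|\pi\mathbf g\|^2=\pi r$ and $\mathbb E\|\pi(I-P)\mathbf g\|^2=\pi r/n$. Since $\gamma/\pi\to1$, it follows that $\|D_*-\pi\mathbf g\|=o_p(\tau)$.

Now $\pi g(Z_i)/\tau=\psi_i/\sqrt n$ and $\mathbb E\psi_1^2=\pi r/\tau^2\le1$. Truncating at $\psi_i^2\le\epsilon n$ and using the Lindeberg condition gives

$$
n^{-1}\sum_i\psi_i^2-\mathbb E\psi_1^2\overset p\to0,\qquad n^{-1/2}\max_i|\psi_i|\overset p\to0.
$$

These prove the remaining claims. $\square$

**Lemma 4.** *We have $\xi_n\overset d\to\xi$. If $\liminf\nu>0$, then $\big(\xi_n,\,NT/(\sqrt2\nu)\big)\overset d\to(\xi,\eta)$.*

*Proof.* Suppose first that $\liminf\nu>0$. Put

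$$
M_n=\min\{n,N\}^{1/16},\qquad h^\circ=h\,\mathbb I\{|h|\le M_n\},
$$

so that $\mathbb E(h_1-h_1^\circ)^2\to0$. Define

$$
e_b=h_b^\circ-\mathbb E_*h_1^\circ,\qquad w_b^\circ=h_b^\circ x_b-\mathbb E_*[h_1^\circ x_1],\qquad \Sigma_\circ=\mathbb V_*w_1^\circ .
$$

Lemma 2 gives

$$
\mathbb E_*e_1^2\overset p\to1,\qquad \|\Sigma_\circ\|_F/\nu\overset p\to1,\qquad \|\Sigma_\circ\|_{\rm op}=o_p(\nu),\qquad \|\mathbb V_*(w_1-w_1^\circ)\|_F=o_p(\nu).
$$

Let $S_b=\sum_{c<b}w_c^\circ$. A variance bound and (9), respectively, show that

$$
\sqrt N(\hat\theta-U)=\frac1{\sqrt N}\sum_be_b+o_p(1),\qquad 
\frac{NT}{\sqrt2\nu}=\frac{\sqrt2}{N\nu}\sum_b\langle w_b^\circ,S_b\rangle+o_p(1). \tag{20}
$$

Fix $t_1,t_2\in\mathbb R$. Given the data,

$$
d_b=\frac{t_1e_b}{\sqrt N}+\frac{\sqrt2\,t_2}{N\nu}\langle w_b^\circ,S_b\rangle
$$

is a martingale difference sequence. We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. If the sum of the fourth moments tends to zero and the predictable variance tends in probability to a constant, then the sum is asymptotically centred normal with that variance.

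*Fourth moments.* By Jensen's inequality and (5),

$$
\Lambda:=\mathbb E_*\langle w_1^\circ,w_2^\circ\rangle^4\le4^4M_n^8\,\mathbb E\kappa^4\lesssim N^{1/2}\nu^4 .
$$

Conditioning on $w_b^\circ$ and expanding the fourth power gives $\mathbb E_*\langle w_b^\circ,S_b\rangle^4\le3N^2\Lambda$. Hence

$$
\sum_b\mathbb E_*d_b^4\lesssim\frac{M_n^4}N+\frac{\Lambda}{N\nu^4}\to0 .
$$

*Predictable variance.* With $\mathbf a=\mathbb E_*[e_1w_1^\circ]$, it equals

$$
t_1^2\,\mathbb E_*e_1^2+\frac{2\sqrt2\,t_1t_2}{N^{3/2}\nu}\sum_b\langle\mathbf a,S_b\rangle+\frac{2t_2^2}{N^2\nu^2}\sum_bS_b^\top\Sigma_\circ S_b . \tag{21}
$$

The Cauchy–Schwarz inequality gives $\|\mathbf a\|^2\le\mathbb E_*e_1^2\,\|\Sigma_\circ\|_{\rm op}$. Therefore $\mathbb E_*\langle\mathbf a,S_b\rangle^2\le N\,\mathbb E_*e_1^2\,\|\Sigma_\circ\|_{\rm op}^2$. By Minkowski's inequality, the middle term of (21) is $o_p(1)$.

For the last term, $\mathbb E_*[S_b^\top\Sigma_\circ S_b]=(b-1)\|\Sigma_\circ\|_F^2$. Jensen's inequality gives $\mathbb E_*(w_1^{\circ\top}\Sigma_\circ w_1^\circ)^2\le\Lambda$. Separating diagonal and off-diagonal terms yields, uniformly in $b$,

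$$
\mathbb V_*(S_b^\top\Sigma_\circ S_b)\le N\Lambda+2N^2\operatorname{tr}\Sigma_\circ^4\le N\Lambda+2N^2\|\Sigma_\circ\|_{\rm op}^2\|\Sigma_\circ\|_F^2=o_p(N^2\nu^4).
$$

Another application of Minkowski's inequality shows that (21) tends to $t_1^2+t_2^2$ in probability.

*Conclusion.* Apply the martingale theorem along subsequences on which the data-dependent bounds converge almost surely. It shows that the conditional characteristic function of the pair in (20) converges in probability to $\exp\{-(t_1^2+t_2^2)/2\}$.

Pass to a subsequence on which $1/(N\tau^2)\to a\in[0,1]$. Lemma 3 and the Lindeberg theorem give $U/\tau\overset d\to\mathcal N(0,1-a)$. Since $U$ is a function of the data, it is asymptotically independent of the pair in (20). The joint limit follows from

$$
\xi_n=\frac U\tau+\frac1{\sqrt N\tau}\,\sqrt N(\hat\theta-U).
$$

For the marginal limit, take $t_2=0$ throughout. No condition on $\nu$ is then used. $\square$

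**Lemma 5.** *We have $D\ne0$ with probability tending to one, and $\|D\|_\infty/\|D\|\overset p\to0$.*

*Proof.* By (11), it suffices to show that $\|D\|_\infty^2=o_p(\pi r+s/N)$. With the truncation of Lemma 4, and $\bar w^\circ$ the average of the $w_b^\circ$,

$$
D=D_*+\bar w^\circ+(\bar w-\bar w^\circ)-\hat\theta\bar x .
$$

Lemma 3 handles $D_*$. For the last two terms,

$$
\mathbb E\|\bar w-\bar w^\circ\|^2\le\frac sN\,\mathbb E(h_1-h_1^\circ)^2=o(s/N),\qquad \|\hat\theta\bar x\|^2=o_p(s/N).
$$

Each coordinate of $x_1$ has second and fourth moments at most $\pi$. Hence

$$
\mathbb E\|\bar w^\circ\|_\infty^4\le\sum_i\mathbb E(\bar w_i^\circ)^4\lesssim nM_n^4\Big(\frac\pi{N^3}+\frac{\pi^2}{N^2}\Big)=\frac{s^2}{N^2}M_n^4\Big(\frac1{sN}+\frac1n\Big)=o\Big(\frac{s^2}{N^2}\Big).\qquad\square
$$

**Lemma 6.** *With probability tending to one, there is a convex function $\mathcal L_n:\mathbb R\to[0,\infty]$ such that*

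$$
\ell(\theta;\sigma^2)=\mathcal L_n\big((\hat\theta-\theta)/\sigma\big)\qquad\text{for all }\theta\in\mathbb R,\ \sigma>0 .
$$

*For every $M<\infty$,*

$$
\sup_t\big|\min\{\mathcal L_n(t),M\}-\min\{t^2,M\}\big|\overset p\to0 .
$$

*In particular, $\{t:\mathcal L_n(t)\le z_\alpha^2\}$ is an interval whose endpoints tend to $\pm z_\alpha$ in probability.*

*Proof.* Put $u=D/\|D\|$, so that $\sum_iu_i=0$ and $\sum_iu_i^2=1$. Rescaling $\lambda$ gives the representation, with

$$
\mathcal L_n(t)=2\sup_\lambda\sum_i\log\{1+\lambda(u_i+t/n)\}.
$$

By EL duality (Owen, 2001, Chapter 3), this is the infimum of $-2\sum_i\log(np_i)$ over probability vectors $p$ with $\sum_ip_iu_i=-t/n$. Hence $\mathcal L_n$ is convex and nonnegative, and it vanishes at zero.

Fix $t_0<\infty$. By Lemma 5, $\max_i|u_i|=o_p(1)$. Taylor's theorem gives, uniformly for $|t|\le t_0$ and $|\lambda|\le t_0+1$,

$$
2\sum_i\log\{1+\lambda(u_i+t/n)\}=2\lambda t-\lambda^2+o_p(1).
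$$

The left side is concave in $\lambda$. With probability tending to one, its value at $\lambda=t$ exceeds its values at $t\pm1$ for all such $t$, so its maximum lies between those two points. Therefore $\sup_{|t|\le t_0}|\mathcal L_n(t)-t^2|\overset p\to0$.

Taking $t_0^2>M$, and using the monotonicity of $\mathcal L_n$ on each half-line, completes the proof. $\square$
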